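\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Bh}{\mathrm{Bh}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fairproj}{\textsc{FairProj}}
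\newcommand{\coreproj}{\textsc{CoreProj}}
\newcommand{\faircast}{\textsc{FairCast}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Boosting with Fairness Constraints:\\ The Exact Cost of Fair Training Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asiaee and Aryan showed that boosting on fair training distributions reduces exponential loss geometrically, provided every edge $\gamma_t$ exceeds a divergence penalty $\delta_t$. We determine the true cost of the restriction, for every closed convex set of permitted distributions. First, $\delta_t$ can be replaced by $\min\{\delta_t,\kappa_0\}$, where $\kappa_0$ depends only on the labels and the constraints, and zero training error can be guaranteed if and only if the edge exceeds $\kappa_0$. Second, below this threshold we find the optimal worst-case number of mistakes exactly. Third, above it we find the optimal convergence exponents: a Bhattacharyya distance for the exponential loss and a Chernoff information for the training error. An equally weighted vote with an offset attains each exponent, and no rule for combining the weak hypotheses does better. For the equal opportunity surrogate with slack $\epsilon<1/2$, the threshold is $(1-2\epsilon)/6$, while the earlier algorithm can halt in its first round at any edge below three times that value.
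\end{abstract}

\section{Introduction}

AdaBoost turns a small advantage over guessing into an accurate classifier by reweighting the sample freely \citep{fs97}. A fairness requirement on the weights removes some of this freedom. The booster may want to concentrate on one group and be obliged to give comparable mass to another.

\citet{aa26} studied this situation through the algorithm \fairproj{}. It trains the weak learner on the KL projection $w^t$ of AdaBoost's distribution $q^t$ onto a set of fair distributions. Write $\gamma_t$ for the edge under $w^t$ and $\delta_t=\sqrt{\KL(w^t\|q^t)/2}$. Their main theorem states that
\begin{equation}\label{eq:source}
L_{\exp}(f_T)\le n\exp\Big(-2\sum_{t=1}^T(\gamma_t-\delta_t)^2\Big)\qquad\text{if }\gamma_t>\delta_t\text{ for all }t,
\end{equation}
with the corresponding bound on training error. The hypothesis is demanding. In the run they examine in detail, the average edge is $0.133$ and the average penalty is $0.326$. This leaves three questions. How large must the edge be? What can be achieved when it is smaller? How fast can a booster converge?

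\paragraph{Our approach.}
We measure a constraint set by how much weight it lets the booster put on \emph{both} members of a positive--negative pair. This gives a sequence of costs $\kappa_0\ge\kappa_1\ge\cdots$, where $\kappa_k$ applies to a booster that may give up on $k$ examples. For the rates, we show that a booster can force any weak learner to obey the tail bounds of one that flips labels independently at fixed rates. Boosting then reduces to testing between two coins.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A smaller fairness cost.} We prove an adaptive loss bound with effective edge $(\gamma_t-\kappa_k)_+/(1-2\kappa_k)$ and no positivity assumption (Theorem~\ref{thm:adaptive}). It yields \eqref{eq:source} with $\min\{\delta_t,\kappa_0\}$ in place of $\delta_t$ (Corollary~\ref{cor:hybrid}).
\item \textbf{Optimal exponents.} Our main theorem bounds the loss and the error with explicit exponents $B_k$ and $E_k$, for all $k$ in a single run (Theorem~\ref{thm:main}). Lower bounds match up to factors polynomial in $T$ (Theorem~\ref{thm:lower}).
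\item \textbf{The exact error floor.} With edge $\gamma$, the smallest number of mistakes that can be guaranteed is $\#\{k:\kappa_k\ge\gamma\}$ (Theorem~\ref{thm:floor}).
\item \textbf{Standard surrogates.} We compute all costs, and the exponents $B_0,E_0$, for demographic parity, equal opportunity and equalized odds. We also show that no analysis of \fairproj{} itself can reach our threshold (Section~\ref{sec:surrogates}).
\end{enumerate}

\paragraph{What this paper does \emph{not} claim.}
As in \eqref{eq:source}, the guarantees concern the training sample, and fairness is imposed on the training distributions. We prove no bound on population fairness gaps and report no experiments.

\section{Related Work}

\paragraph{Fairness-aware boosting.}
The model and the three surrogates are those of \citet{aa26}, and \eqref{eq:source} is the only earlier convergence bound we know for them. That paper gives no lower bound. The reductions of \citet{agarwal18} constrain the classifier's predictions, which is a different problem.

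\paragraph{Boosting with projections.}
Entropic projection is a standard way to keep boosting weights smooth \citep{sss08,bhk09,bcs20}. \citet{np14} observe that the usual error bound survives projection onto any convex set containing the uniform distribution on the final mistakes. Group balance violates this condition when the mistakes concentrate in one group. The potential recursion in Step~1 of Theorem~\ref{thm:adaptive} comes from this literature. Our additions are the choice of the set and the matching argument that converts the potential into a loss bound.

\paragraph{Limits of boosting.}
Without constraints, \citet{freund95} obtained the optimal rate by boost-by-majority. Our lower bound adapts his idea of a weak learner that returns noisy labels. \citet{bressan25,bressan26} characterize the boostable guarantees on false positives and false negatives, using random guessing as the obstruction and thresholded votes as the output. Their weak learners accept every distribution, and in the binary case a guarantee is either boostable or trivial. Restricting the distributions produces intermediate error floors.

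\paragraph{Defensive forecasting.}
Choosing forecasts so that a bettor's capital cannot grow is due to \citet{vts05}. Mixtures over learning rates give quantile regret bounds in \citet{cv10} and \citet{kve15}, and \citet{nr26} apply defensive forecasting to online boosting under a smooth weak-learning condition. We use both devices. Here the forecast is a vector of error rates in a set dual to the constraints, which is what identifies the exact exponent. The two distances that appear are classical in hypothesis testing \citep{chernoff52,kailath67}.

\section{Preliminaries}

\subsection{Problem Setup}

The sample is $\{(x_i,a_i,y_i)\}_{i=1}^n$, with protected attributes $a_i$ and labels $y_i\in\{-1,+1\}$. Let $P$ and $N$ be the sets of positive and negative indices, and assume $n_\circ=\min\{|P|,|N|\}\ge1$. Throughout, $k\in\{0,\dots,n_\circ-1\}$.

Fix a nonempty closed convex subset $\cC$ of the simplex $\Delta_n$. The case considered by \citet{aa26} is
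\[
\cC_\epsilon=\Big\{w\in\Delta_n:\Big\|\sum_iw_ig(i)\Big\|_\infty\le\epsilon\Big\},\qquad g:[n]\to\R^K.
\]
In round $t$ the booster submits $w^t\in\cC$ and receives $h_t:\mathcal X\to\{-1,+1\}$. Put $\ell^t_i=\bone[h_t(x_i)\ne y_i]$. The \emph{edge} of $h_t$ is $\frac12-\ip{w^t}{\ell^t}$. For $\gamma\in(0,\frac12)$, a \emph{$\gamma$-weak learner} always has edge at least $\gamma$, that is, error at most $\eta:=\frac12-\gamma$. Its answers may depend on earlier rounds.

\begin{definition}[Trimmed exponential loss]
For $f:\mathcal X\to\R$, let
\[
L^{(k)}_{\exp}(f)=\min_{|S|\le k}\sum_{i\notin S}e^{-y_if(x_i)},\qquad \err(f)=\frac1n\#\{i:y_if(x_i)\le0\}.
\]
\end{definition}

Thus $L_{\exp}=L^{(0)}_{\exp}$ is the usual loss, and $n\,\err(f)\le k+L^{(k)}_{\exp}(f)$. AdaBoost's distribution for $f$ is $q_f(i)=e^{-y_if(x_i)}/L_{\exp}(f)$.

\subsection{Fairness Costs from Matchings}

A \emph{matching} is a set of disjoint pairs $(i,j)\in P\times N$. Let $\cM_s$ be the set of matchings with $s$ pairs.

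\begin{definition}[Overlap and cost]
The \emph{overlap} of a matching $M$ and the $k$th \emph{cost} of $\cC$ are
\[
\omega(M)=\max_{w\in\cC}\sum_{(i,j)\in M}\min\{w_i,w_j\},\qquad \kappa_k=\frac12-\min_{M\in\cM_{k+1}}\omega(M).
\]
\end{definition}

Removing a pair cannot increase the overlap, so $\frac12\ge\kappa_0\ge\kappa_1\ge\dots\ge0$.

\subsection{Noise Rates and Exponents}

For $u,p,p'\in[0,1]$, put $\Lambda_\alpha(p)=\ln(1-p+pe^\alpha)$ and
\begin{align*}
d(u\|p)&=\sup_{\alpha\ge0}\{\alpha u-\Lambda_\alpha(p)\},\\
\Bh(p,p')&=\sup_{\alpha\ge0}\tfrac12\{\alpha-\Lambda_\alpha(p)-\Lambda_\alpha(p')\},\\
\Ch(p,p')&=\min_{u\in[0,1]}\max\{d(u\|p),\,d(1-u\|p')\}.
\end{align*}
All three are lower semicontinuous and nonincreasing in the rates $p,p'$, and $d$ is nondecreasing in $u$. Optimizing over $\alpha$ shows that $d(u\|p)$ is the binary relative entropy $\kl(u\|p)$ for $u\ge p$, and is zero for $u\le p$. Likewise,
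\[
\Bh(p,p')=-\ln\big(\sqrt{p(1-p')}+\sqrt{p'(1-p)}\big)\qquad\text{if }p+p'\le1,
\]
and $\Bh=\Ch=0$ if $p+p'\ge1$. The supremum defining $\Bh$ is attained when $p,p'>0$. For $p+p'\le1$, $\Bh$ and $\Ch$ are the Bhattacharyya distance and the Chernoff information between coins of bias $p$ and $1-p'$.

Bounding a maximum below by an average, and then using concavity of $\Lambda_\alpha$, gives
\begin{equation}\label{eq:chain}
\Ch(p,p')\ge\Bh(p,p')\ge d\big(\tfrac12\,\big\|\,\tfrac{p+p'}2\big).
\end{equation}
If $p=p'$, both are equalities (take $u=\frac12$). If $p\ne p'$ and $p+p'<1$, the second is strict, since $\Lambda_\alpha$ is strictly concave for $\alpha>0$. For $s\in[0,\frac12)$ we write
\[
\psi(s):=d(\tfrac12\|\tfrac12-s)=-\tfrac12\ln(1-4s^2)\ge2s^2.
\]

\begin{definition}[Admissible rates and exponents]
Let $\cR=\{r\in[0,1]^n:\ip wr\le\eta\text{ for all }w\in\cC\}$, and
\[
B_k=\min_{r\in\cR}\ \min_{M\in\cM_{k+1}}\ \max_{(i,j)\in M}\Bh(r_i,r_j),\qquad
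E_k=\min_{r\in\cR}\ \min_{M\in\cM_{k+1}}\ \max_{(i,j)\in M}\Ch(r_i,r_j).
\]
\end{definition}

The set $\cR$ is compact, convex and closed under lowering coordinates within $[0,1]^n$. It contains $\eta\bone$ but not $\bone$. In particular, both minima are attained and finite.

\section{Method: Boosting within a Constraint Set}

\subsection{Core Idea: Fit the Target inside a Fair Distribution}

The distribution on which we want an edge does not have to be close to a fair one. It is enough that it forms a large part of a fair one. For $\kappa\in[0,\frac12)$ define the closed convex set
\[
\cV_\kappa=\{v\in\Delta_n:(1-2\kappa)v\le w\text{ coordinatewise for some }w\in\cC\}\supseteq\cC.
\]
Algorithm~\ref{alg:core} projects onto $\cV_\kappa$ and pads the result to a member of $\cC$. It needs no advance knowledge of the edges.

\begin{algorithm}[ht]
\caption{\coreproj{}}\label{alg:core}
\begin{algorithmic}[1]
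\STATE \textbf{Input:} sample, set $\cC$, parameter $\kappa$, rounds $T$, initial ensemble $f_0$ (default $0$)
\FOR{$t=1$ to $T$}
\STATE \textbf{Project:} $v^t\leftarrow\argmin_{v\in\cV_\kappa}\KL(v\|q_{f_{t-1}})$
\STATE \textbf{Pad:} choose $w^t\in\cC$ with $w^t\ge(1-2\kappa)v^t$
\STATE \textbf{Train} $h_t$ on $w^t$, and let $\gamma_t<\frac12$ be its edge or any lower bound on it
\STATE $\tilde\gamma_t\leftarrow(\gamma_t-\kappa)_+/(1-2\kappa)$, \quad $\alpha_t\leftarrow\frac12\ln\frac{1+2\tilde\gamma_t}{1-2\tilde\gamma_t}$, \quad $f_t\leftarrow f_{t-1}+\alpha_th_t$
\ENDFOR
\STATE \textbf{Output:} $f_T-\theta$, with the offset $\theta$ fitted on the sample
\end{algorithmic}
\end{algorithm}

\subsection{The \faircast{} Algorithm}

\coreproj{} uses one step size for all examples. A constraint may, however, allow the weak learner to be noisier on some examples than on others. Algorithm~\ref{alg:cast} therefore forecasts a rate $r^t_i$ for each example. It keeps accounts $W_{is}$ that bet, at several stakes, that example $i$ will be misclassified more often than forecast. The query is chosen so that the total capital cannot increase.

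\begin{algorithm}[ht]
\caption{\faircast{}}\label{alg:cast}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sample, set $\cC$, error bound $\eta=\frac12-\gamma$, rounds $T$
\STATE $J\leftarrow\big\lceil\frac{\sqrt T}4\ln\frac{T(T+1)}\eta\big\rceil$; \ for $s=0,\dots,J$ and $i\in[n]$: \ $b_s\leftarrow e^{4s/\sqrt T}-1$, \ $W^0_{is}\leftarrow1$
\FOR{$t=1$ to $T$}
\STATE \textbf{Forecast:} $r^t\in\argmax_{r\in\cR}\sum_{i,s}W^{t-1}_{is}\ln(1+b_sr_i)$
\STATE $\beta^t_i\leftarrow\sum_sW^{t-1}_{is}\,b_s/(1+b_sr^t_i)$, \quad $U_t\leftarrow\{\ell\in[0,1]^n:\ip{\beta^t}{\ell-r^t}\ge0\}$
\STATE \textbf{Train} $h_t$ on $w^t\in\argmax_{w\in\cC}\min_{\ell\in U_t}\ip w\ell$
\STATE $W^t_{is}\leftarrow W^{t-1}_{is}\,(1+b_s\ell^t_i)/(1+b_sr^t_i)$
\ENDFOR
\STATE \textbf{Output:} $c\sum_th_t-\theta$, with $c\ge0$ and $\theta$ fitted on the sample
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational cost]
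Let $\cC=\cC_\epsilon$. The projection in \coreproj{} is an entropy program with $O(n+K)$ linear constraints. By linear programming duality, $r\in[0,1]^n$ lies in $\cR$ exactly when some $\lambda\in\R^K$ satisfies $r_i\le\eta+\lambda^\top g(i)-\epsilon\|\lambda\|_1$ for all $i$. The forecast objective is increasing in $r$, so the forecast reduces to a concave maximization over $\lambda$. Dualizing the inner minimum makes the choice of $w^t$ a linear program. We assume these programs are solved exactly.
\end{remark}

\section{Theoretical Analysis}

\subsection{From Matchings to Offsets}

The following form of K\"onig's matching--cover duality supplies the offset in both algorithms.

\begin{lemma}[Pivot pairs]\label{lem:pivot}
For every $z\in(-\infty,+\infty]^n$ there is $M\in\cM_{k+1}$ such that, for each $(i,j)\in M$, the set
\[
S_{ij}=\{l\in P:z_l>z_i\}\cup\{l\in N:z_l>z_j\}
\]
has at most $k$ elements.
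\end{lemma}

\begin{proof}
Sort $P$ and $N$ by decreasing $z$. For $s=1,\dots,k+1$, pair the $s$th positive with the $(k+2-s)$th negative. For that pair, $|S_{ij}|\le(s-1)+(k+1-s)=k$.
\end{proof}

\begin{theorem}[Adaptive loss bound]\label{thm:adaptive}
Run \coreproj{} with any weak learner. For every $k$ with $\kappa_k\le\kappa$ there is $\theta\in\R$ such that
\[
L^{(k)}_{\exp}(f_T-\theta)\le L_{\exp}(f_0)\exp\Big(-\sum_{t=1}^T\psi(\tilde\gamma_t)\Big).
\]
In particular, for $f_0=0$,
\[
\err(f_T-\theta)\le\frac kn+\exp\Big(-2\sum_{t=1}^T\frac{(\gamma_t-\kappa)_+^2}{(1-2\kappa)^2}\Big).
\]
\end{theorem}

\begin{proof}
Define
\[
F_f(v)=-\sum_iv_i\big(y_if(x_i)+\ln v_i\big)=\ln L_{\exp}(f)-\KL(v\|q_f).
\]
Let $v^f$ maximize $F_f$ over $\cV_\kappa$, with value $\Psi(f)\le\ln L_{\exp}(f)$. Then $v^f$ is the KL projection of $q_f$ onto a closed convex set. The Pythagorean inequality $\KL(v\|q_f)\ge\KL(v\|v^f)+\KL(v^f\|q_f)$ \citep{csiszar75} therefore gives
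\begin{equation}\label{eq:pyth}
F_f(v)\le\Psi(f)-\KL(v\|v^f)\qquad\text{for all }v\in\cV_\kappa.
\end{equation}

\textbf{Step 1: The potential decreases.}
Apply \eqref{eq:pyth} to $f_{t-1}$, whose maximizer is $v^t$, and then use Jensen's inequality. For $v\in\cV_\kappa$,
\[
F_{f_t}(v)\le\Psi(f_{t-1})-\KL(v\|v^t)-\alpha_t\sum_iv_iy_ih_t(x_i)
\le\Psi(f_{t-1})+\ln\sum_iv^t_ie^{-\alpha_ty_ih_t(x_i)}.
\]
If $\tilde\gamma_t=0$, the last sum equals $1$. Otherwise, padding gives
\[
\ip{v^t}{\ell^t}\le\frac{\ip{w^t}{\ell^t}}{1-2\kappa}\le\frac{1/2-\gamma_t}{1-2\kappa}=\frac12-\tilde\gamma_t,
\]
so the sum is at most $(\frac12-\tilde\gamma_t)e^{\alpha_t}+(\frac12+\tilde\gamma_t)e^{-\alpha_t}=e^{-\psi(\tilde\gamma_t)}$. Hence
\begin{equation}\label{eq:potential}
\Psi(f_T)\le\ln L_{\exp}(f_0)-\sum_t\psi(\tilde\gamma_t).
\end{equation}

\textbf{Step 2: A good pair exists.}
Write $f=f_T$ and $z_i=-y_if(x_i)-\ln v^f_i-\Psi(f)$, with $z_i=+\infty$ if $v^f_i=0$. Inequality \eqref{eq:pyth} says that
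\begin{equation}\label{eq:z}
\sum_{i:v_i>0}v_iz_i\le0\qquad\text{for all }v\in\cV_\kappa.
\end{equation}
Take $M$ from Lemma~\ref{lem:pivot}, and take $w\in\cC$ attaining $\omega(M)\ge\frac12-\kappa>0$. For $(i,j)\in M$ set $v_i=v_j=\min\{w_i,w_j\}/(2\omega(M))$, and set $v=0$ elsewhere. Then $v\in\Delta_n$ and $(1-2\kappa)v\le w$, so $v\in\cV_\kappa$. By \eqref{eq:z}, some $(i,j)\in M$ has $z_i+z_j\le0$. In particular, $z_i$ and $z_j$ are finite.

\textbf{Step 3: Choose the offset.}
Let $\theta=-z_i$. A positive $l\notin S_{ij}$ has $z_l+\theta\le0$. A negative $l\notin S_{ij}$ has $z_l-\theta\le z_j+z_i\le0$. Therefore
\[
\sum_{l\notin S_{ij}}e^{-y_l(f(x_l)-\theta)}=e^{\Psi(f)}\sum_{l\notin S_{ij}}v^f_l\,e^{z_l+y_l\theta}\le e^{\Psi(f)}.
\]
Since $|S_{ij}|\le k$, \eqref{eq:potential} completes the proof.
\end{proof}

On a favorable run, $\delta_t$ can be smaller than $\kappa_0$. It is known before the weak learner is called, so the booster can pay whichever cost is lower.

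\begin{corollary}[The smaller cost in every round]\label{cor:hybrid}
Suppose $\kappa_0<\frac12$. Start from $f_0=0$, and in round $t$ compute the penalty $\delta_t$ of the current ensemble. If $\delta_t\le\kappa_0$, perform a \fairproj{} round, discarding $h_t$ if $\gamma_t\le\delta_t$. Otherwise perform one \coreproj{} round with $\kappa=\kappa_0$ and subtract the loss-minimizing offset. Then every query lies in $\cC$, and
\[
L_{\exp}(f_T)\le n\exp\Big(-2\sum_{t=1}^T\big(\gamma_t-\min\{\delta_t,\kappa_0\}\big)_+^2\Big).
\]
\end{corollary}

\begin{proof}
In a round of the first kind, Pinsker's inequality shows that $h_t$ has edge at least $\gamma_t-\delta_t$ under $q_{f_{t-1}}$. AdaBoost's step then multiplies the loss by at most $\exp(-2(\gamma_t-\delta_t)_+^2)$, as in \citet{aa26}. In a round of the second kind, apply Theorem~\ref{thm:adaptive} with $T=1$, $k=0$ and initial ensemble $f_{t-1}$.
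\end{proof}

\subsection{Reducing a Weak Learner to Independent Noise}

We now run \faircast{} with a $\gamma$-weak learner.

\begin{lemma}[Capital does not grow]\label{lem:capital}
In every round, $\sum_{i,s}W^t_{is}\le\sum_{i,s}W^{t-1}_{is}$.
\end{lemma}

\begin{proof}
The left side minus the right side equals $\ip{\beta^t}{\ell^t-r^t}$. The vector $\beta^t$ is the gradient of the forecast objective at its maximizer, so
\[
\mu:=\ip{\beta^t}{r^t}=\max_{r\in\cR}\ip{\beta^t}r.
\]
All coordinates of $\beta^t$ are positive, $\eta\bone\in\cR$, and $r^t\ne\bone$. Thus $0<\mu<\ip{\beta^t}\bone$.

Every $\ell\in U_t$ satisfies $\max_{w\in\cC}\ip w\ell\ge\eta$. Otherwise a small move from $\ell$ towards $\bone$ would give a point $r\in\cR$ with $\ip{\beta^t}r>\mu$. Both $\cC$ and $U_t$ are nonempty, compact and convex, so the minimax theorem gives $\ip{w^t}\ell\ge\eta$ for all $\ell\in U_t$.

If $\ip{\beta^t}{\ell^t}>\mu$, then $\xi\ell^t\in U_t$ for some $\xi\in(0,1)$. It follows that $\ip{w^t}{\ell^t}\ge\eta/\xi>\eta$, contradicting the weak learner's guarantee.
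\end{proof}

Define
\[
u_i=\frac1T\sum_t\ell^t_i,\qquad \bar r=\frac{\eta\bone+\sum_tr^t}{T+1},\qquad A_T=e^2(J+1)=O\big(\sqrt T\ln(T/\eta)\big).
\]
By convexity $\bar r\in\cR$. Also $\eta/(T+1)\le\bar r_i<1$ for all $i$.

\begin{lemma}[Binomial-type tails]\label{lem:tails}
$\sum_{i=1}^n\exp\big(T\,d(u_i\|\bar r_i)\big)\le nA_T$.
\end{lemma}

\begin{proof}
Fix $i$, and write $u=u_i$, $p=\bar r_i$ and $\varphi(\alpha)=\alpha u-\Lambda_\alpha(p)$. By the AM--GM inequality,
\[
\prod_t(1+b_sr^t_i)\le\Big(1+\frac{T+1}T\,b_sp\Big)^T\le e\,(1+b_sp)^T.
\]
With $\zeta_s=4s/\sqrt T$, this gives $W^T_{is}\ge\exp(T\varphi(\zeta_s)-1)$. We claim that some $s$ has $T\varphi(\zeta_s)\ge Td(u\|p)-1$. Note that $e^{\zeta_J}\ge T(T+1)/\eta\ge T/p$.
\begin{itemize}
\item If $u\le p$, take $s=0$.
\item If $p<u<1$, then $u\le1-1/T$. The maximizer $\alpha^*>0$ of $\varphi$ satisfies $e^{\alpha^*}=\frac{u(1-p)}{(1-u)p}\le T/p$. So some $\zeta_s$ is within $2/\sqrt T$ of $\alpha^*$. As $\varphi'(\alpha^*)=0$ and $\varphi''\ge-\frac14$, we get $\varphi(\zeta_s)\ge d(u\|p)-1/(2T)$.
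\item If $u=1$, then $\varphi(\zeta_J)\ge-\ln(p+e^{-\zeta_J})\ge\ln(1/p)-1/T=d(1\|p)-1/T$.
\end{itemize}
Hence $\exp(Td(u_i\|\bar r_i))\le e^2\sum_sW^T_{is}$. Sum over $i$ and apply Lemma~\ref{lem:capital}. The initial capital is $n(J+1)$.
\end{proof}

\subsection{Main Theorem: Loss and Error with Optimal Exponents}

\begin{theorem}[Convergence under constraints]\label{thm:main}
Run \faircast{} for $T$ rounds with any $\gamma$-weak learner. All queries lie in $\cC$. For every $k$ there are ensembles $f$ and $f'$, each of the form $c\sum_th_t-\theta$ with $c\ge0$, such that
\[
L^{(k)}_{\exp}(f)\le nA_T\,e^{-TB_k},\qquad \err(f')\le\frac kn+A_T\,e^{-TE_k}.
\]
The factor $A_T$ does not depend on $n$, $k$ or $\cC$.
\end{theorem}

\begin{proof}
Let $H(x)=\frac12-\frac1{2T}\sum_th_t(x)$ be the fraction of negative votes. Then $u_l=H(x_l)$ on $P$ and $u_l=1-H(x_l)$ on $N$. Apply Lemma~\ref{lem:pivot} to $z=\bar r$ to obtain $M$.

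\textbf{Loss.} Since $\bar r\in\cR$, some $(i,j)\in M$ has $\Bh(p,p')\ge B_k$, where $p=\bar r_i$ and $p'=\bar r_j$. Let $\alpha$ attain the supremum defining $\Bh(p,p')$, and put
\[
f(x)=T\Big(\frac{\alpha+\Lambda_\alpha(p)-\Lambda_\alpha(p')}2-\alpha H(x)\Big).
\]
Let $p_l=p$ for $l\in P$ and $p_l=p'$ for $l\in N$. For either label, substitution gives
\[
-y_lf(x_l)/T=\alpha u_l-\Lambda_\alpha(p_l)-\Bh(p,p')\le d(u_l\|p_l)-B_k.
\]
For $l\notin S_{ij}$ we have $\bar r_l\le p_l$, so $d(u_l\|p_l)\le d(u_l\|\bar r_l)$. Exponentiate, sum over $l\notin S_{ij}$, and apply Lemma~\ref{lem:tails}.

\textbf{Error.} Now choose $(i,j)\in M$ with $\Ch(p,p')\ge E_k$, again writing $p=\bar r_i$ and $p'=\bar r_j$. The function $\tau\mapsto d(\tau\|p)-d(1-\tau\|p')$ is continuous on $[0,1]$, nonpositive at $0$ and nonnegative at $1$. At a zero $\tau$, both terms are at least $\Ch(p,p')$.

Put $f'=\tau-H$. A misclassified positive has $u_l\ge\tau$, and a misclassified negative has $u_l\ge1-\tau$. By monotonicity of $d$, every misclassified $l\notin S_{ij}$ has $d(u_l\|\bar r_l)\ge E_k$. Lemma~\ref{lem:tails} allows at most $nA_Te^{-TE_k}$ such indices.
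\end{proof}

\paragraph{Interpretation.}
Suppose a weak learner flips label $i$ independently with probability $r_i$. It meets its guarantee in expectation on all fair distributions exactly when $r\in\cR$. The exponents $B_0$ and $E_0$ measure how hard such a learner can make it to tell one positive example from one negative example. The theorem shows that adapting to the booster's queries gains the weak learner nothing in the exponent.

\begin{remark}[The unconstrained case]
For $\cC=\Delta_n$ we have $\kappa_k=0$, $\cR=[0,\eta]^n$ and $B_k=E_k=\psi(\gamma)$. This is the classical exponent of boost-by-majority and AdaBoost.
\end{remark}

\subsection{Matching Lower Bounds}

On a fixed sample, an error below $1/n$ is zero. An exponent is therefore a property of bounds that hold uniformly in the sample size, as \eqref{eq:source} and Theorem~\ref{thm:main} do. We let the sample grow while keeping its composition fixed.

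\begin{definition}[Replicas and minimax values]
The \emph{$m$-fold replica} replaces each index $i$ by a \emph{block} of $m$ points with label $y_i$, all $nm$ points being distinct. A distribution is permitted if its vector of block masses lies in $\cC$. For $\cC_\epsilon$, this amounts to copying the features $g(i)$.

A \emph{$T$-round booster} makes $T$ permitted queries. It then chooses any $\phi:\{-1,+1\}^T\to\R$, outputs the score $\phi(h_1(x),\dots,h_T(x))$, and excuses at most $k$ blocks. Let $\mathcal L_k(T)$ be the supremum over $m$ of the minimax value, against $\gamma$-weak learners, of the exponential loss on the remaining blocks divided by $nm$. Define $\mathcal E_k(T)$ in the same way using the number of mistakes.
\end{definition}

For $k=0$ these are the ordinary average exponential loss and the ordinary training error.

\begin{theorem}[The exponents are exact]\label{thm:lower}
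For every $\cC$, $\gamma$ and $k$ there is $c_0>0$ such that, for all $T\ge1$,
\[
\frac1n\,e^{-TB_k}\le\mathcal L_k(T)\le A_T\,e^{-TB_k},\qquad
\frac{c_0}{T+1}\,e^{-TE_k}\le\mathcal E_k(T)\le A_T\,e^{-TE_k}.
\]
The lower bounds also hold for randomized boosters and for any way of breaking ties.
\end{theorem}

\begin{proof}
\textbf{Step 1: Upper bounds.} Run \faircast{} on the replica, and let $\hat r_i\in(0,1)$ be the largest coordinate of $\bar r$ in block $i$. Then $\hat r\in\cR$, because any $w\in\cC$ may be placed on the maximizing copies. By monotonicity of $d$, Lemma~\ref{lem:tails} remains true when each rate is raised to its block maximum. Repeat the proof of Theorem~\ref{thm:main}, applying Lemma~\ref{lem:pivot} to $\hat r$. The exceptional set now consists of at most $k$ blocks.

\textbf{Step 2: The weak learner.} Let $(r,M)$ attain $B_k$ when bounding the loss, or $E_k$ when bounding the error. If a pair in $M$ has $r_i+r_j>1$, lower $r_i$ to $1-r_j$. This keeps $r\in\cR$ and leaves both distances for that pair equal to zero.

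In round $t$, divide each block into classes according to the values of $h_1,\dots,h_{t-1}$. In a class of size $s$ in block $i$, let $h_t$ mislabel the $\lfloor r_is\rfloor$ points of smallest weight and label the others correctly. The mislabeled points carry at most a fraction $r_i$ of the weight of their class. Since $r\in\cR$, the total weighted error is at most $\eta$.

For $\sigma\in\{-1,+1\}^T$, let $\pi_i(\sigma)$ be the probability of $\sigma$ when each coordinate independently differs from $y_i$ with probability $r_i$. Each rounding loses less than one point. By induction on the rounds, at least $m\pi_i(\sigma)-T$ points of block $i$ receive the pattern $\sigma$. Choose $m$ so large that $m\pi_i(\sigma)\ge2T$ whenever $\pi_i(\sigma)>0$. Every count is then at least $m\pi_i(\sigma)/2$.

Whatever the booster does, some pair $(i,j)\in M$ has neither block excused. Write $p=r_i$ and $p'=r_j$.

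\textbf{Step 3: Loss.} The loss on these two blocks is at least
\[
\frac m2\sum_\sigma\big(\pi_i(\sigma)e^{-\phi(\sigma)}+\pi_j(\sigma)e^{\phi(\sigma)}\big)
\ge m\sum_\sigma\sqrt{\pi_i(\sigma)\pi_j(\sigma)}=me^{-T\,\Bh(p,p')}\ge me^{-TB_k}.
\]

\textbf{Step 4: Error.} Points with the same pattern receive the same prediction. So there are at least $\frac m2\sum_\sigma\min\{\pi_i(\sigma),\pi_j(\sigma)\}$ mistakes on the two blocks. Let $u$ attain the minimum defining $\Ch(p,p')$. Moving $u$ to the nearest point of $[p,1-p']$ increases neither term. We may thus assume that $\kl(u\|p)\le E_k$ and $\kl(u\|1-p')\le E_k$.

Both $\pi_i$ and $\pi_j$ are constant on the patterns with exactly $\nu=\lfloor uT\rfloor$ negative entries. The bound $\binom T\nu p^\nu(1-p)^{T-\nu}\ge e^{-T\kl(\nu/T\|p)}/(T+1)$ \citep[Theorem~11.1.4]{ct06} gives
\[
\sum_\sigma\min\{\pi_i(\sigma),\pi_j(\sigma)\}\ge\frac1{T+1}\exp\Big(-T\max\big\{\kl(\tfrac\nu T\|p),\ \kl(\tfrac\nu T\|1-p')\big\}\Big).
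\]
If $u\in\{0,1\}$, then $\nu/T=u$. Otherwise, finiteness of $E_k$ forces $p,p'\in(0,1)$, so both divergences are bounded on $[0,1]$ and Lipschitz near $u$. In either case the maximum is at most $E_k+O(1/T)$. Taking the worst constant over the pairs of $M$ and dividing by $nm$ proves the claim.
\end{proof}

\subsection{Necessary and Sufficient Condition for Positive Effective Edge}

\begin{proposition}\label{prop:positive}
If $\gamma>\kappa_k$, then
\[
E_k\ge B_k\ge\psi\Big(\frac{\gamma-\kappa_k}{1-2\kappa_k}\Big)\ge2(\gamma-\kappa_k)^2.
\]
If $\gamma\le\kappa_k$, then $E_k=B_k=0$.
\end{proposition}

\begin{proof}
Suppose $\gamma>\kappa_k$. Let $r\in\cR$ and $M\in\cM_{k+1}$, and let $w$ attain $\omega(M)$. Then
\[
\sum_{(i,j)\in M}\min\{w_i,w_j\}(r_i+r_j)\le\ip wr\le\eta.
\]
So some pair has $\frac{r_i+r_j}2\le\frac\eta{1-2\kappa_k}=\frac12-\frac{\gamma-\kappa_k}{1-2\kappa_k}$, and \eqref{eq:chain} applies.

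If $\gamma\le\kappa_k$, some $M\in\cM_{k+1}$ satisfies
\[
\eta\ge\omega(M)=\max_{w\in\cC}\ \min_{s\in[0,1]^M}\sum_{(i,j)\in M}\big(s_{ij}w_i+(1-s_{ij})w_j\big).
\]
Exchanging the maximum and the minimum yields $r\in\cR$ with $r_i+r_j=1$ on every pair of $M$. Both exponents therefore vanish.
\end{proof}

The costs also give the best possible number of mistakes on the original sample, with no replication and no restriction on the final classifier.

\begin{theorem}[Exact error floor]\label{thm:floor}
Fix the labels, $\cC$ and $\gamma$, and let $k^\star=\#\{k:\kappa_k\ge\gamma\}$.
\begin{enumerate}
\item For all $x_1,\dots,x_n$ and every $\gamma$-weak learner, at most $k^\star$ mistakes can be achieved. If $k^\star=n_\circ$, a constant classifier suffices. Otherwise \coreproj{} with any $\kappa\in[\kappa_{k^\star},\gamma)$ and $\gamma_t=\gamma$ suffices once $T>\frac{(1-2\kappa)^2\ln n}{2(\gamma-\kappa)^2}$.
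\item There are $x_1,\dots,x_n$ that admit a $\gamma$-weak learner and on which every classifier $\mathcal X\to\{-1,+1\}$ makes at least $k^\star$ mistakes.
\end{enumerate}
In particular, zero training error can be guaranteed if and only if $\gamma>\kappa_0$.
\end{theorem}

\begin{proof}
For the first part, the majority label makes $n_\circ$ mistakes. If $k^\star<n_\circ$, monotonicity of the costs gives $\kappa_{k^\star}<\gamma$. Theorem~\ref{thm:adaptive} then gives $L^{(k^\star)}_{\exp}(f_T-\theta)<1$, so only the trimmed examples can be misclassified.

For the second part, take distinct points if $k^\star=0$. Otherwise $\kappa_{k^\star-1}\ge\gamma$, so some $M\in\cM_{k^\star}$ has $\omega(M)\le\eta$. Set $x_i=x_j$ for $(i,j)\in M$, with no other coincidences. Given $w\in\cC$, predict the label of the heavier member on each pair and the true label elsewhere. The weighted error is $\sum_M\min\{w_i,w_j\}\le\eta$, so this is a $\gamma$-weak learner. Every classifier errs once on each pair.
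\end{proof}

\section{The Standard Fairness Surrogates}\label{sec:surrogates}

\subsection{Setup}

Let $a_i\in\{0,1\}$ and $0<\epsilon<\frac12$. Write $n_a^\pm$ for the size of the cell with group $a$ and label $\pm1$, and $w_a^\pm$ for its mass. Assume all four cells are nonempty, and put $\hat n^\pm=\max_an_a^\pm$. The surrogates of \citet{aa26} are:
\begin{itemize}
\item \textbf{Demographic parity (DP):} the total masses of the two groups differ by at most $\epsilon$.
\item \textbf{Equal opportunity (EOpp):} $|w_1^+-w_0^+|\le\epsilon$.
\item \textbf{Equalized odds (EOdds):} $|w_1^+-w_0^+|\le\epsilon$ and $|w_1^--w_0^-|\le\epsilon$.
\end{itemize}

\subsection{Costs and Exponents}

\begin{table}[ht]
\centering
\caption{The nonzero fairness costs. For all other $k$, $\kappa_k=0$.}\label{tab:costs}
\begin{tabular}{lll}
\toprule
Surrogate & $\kappa_k$ & Range of $k$\\
\midrule
DP & $(1-\epsilon)/4$ & $k<\max_a\min\{n_a^+,n_a^-\}$\\
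EOpp & $(1-2\epsilon)/6$ & $k<\min\{\hat n^+,|N|\}$\\
EOdds & $(1-2\epsilon)/4$ & $k<\min\{\hat n^+,\hat n^-\}$\\
 & $(1-2\epsilon)/6$ & $\min\{\hat n^+,\hat n^-\}\le k<\max\{\min\{\hat n^+,|N|\},\min\{|P|,\hat n^-\}\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:surrogates}
The costs are given by Table~\ref{tab:costs}. Suppose $\gamma>\kappa_0$, and put $\tilde\gamma=(\gamma-\kappa_0)/(1-2\kappa_0)$.
\begin{enumerate}
\item For DP and EOdds, $B_0=E_0=\psi(\tilde\gamma)$.
\item For EOpp, $B_0$ and $E_0$ are the minima of $\Bh$ and $\Ch$, respectively, on the segment from $(\eta,\eta)$ to $\big(\frac{2\eta}{1+\epsilon},\frac\eta{1+\epsilon}\big)$. Both are strictly larger than $\psi(\tilde\gamma)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. For DP and EOdds, the adaptive bound of Theorem~\ref{thm:adaptive} thus already has the optimal exponent. For EOpp, the hardest noise is asymmetric, and Theorem~\ref{thm:main} gives a strictly better one.

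\subsection{Comparison with \fairproj{}}

For EOpp with $\epsilon=0.25$, the cost is $\kappa_0=1/12$ on every dataset. The average penalty reported by \citet{aa26} on Adult at that slack is $0.326$. The next result shows that reaching $\kappa_0$ requires a change of algorithm.

\begin{proposition}\label{prop:halt}
For EOpp and every $\gamma<\frac12-\epsilon=3\kappa_0$, there are a sample with balanced labels and a $\gamma$-weak learner on which \fairproj{} stops in its first round with the empty ensemble.
\end{proposition}

\begin{proof}
Take $n$ distinct points, half of them positive, with exactly one positive point $i$ in group $1$. The first distribution $q^1$ is uniform. Spreading mass $\epsilon$ evenly on $P$ and $1-\epsilon$ evenly on $N$ is feasible and has divergence at most $\ln2$ from $q^1$. By data processing, the projection $w^1$ satisfies
\[
\ln2\ge\KL(w^1\|q^1)\ge\kl(w^1_i\|1/n)\ge w^1_i\ln n-\ln2.
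\]
Hence $w^1(P)\le\epsilon+2w^1_i\le\epsilon+2\ln4/\ln n$, which is at most $\frac12-\gamma$ for large $n$. The weak learner may therefore answer $w^1$ with $h_1\equiv-1$, and every other query with the true labels. The error of $h_1$ under $q^1$ is $\frac12$, and \fairproj{} stops whenever this error is at least $\frac12$.
\end{proof}

For $\kappa_0<\gamma<3\kappa_0$, \fairproj{} can thus misclassify half of the sample, while both of our algorithms reach zero error against every $\gamma$-weak learner.

\section{Discussion and Limitations}

\paragraph{Different algorithms see different edges.}
The quantities $\gamma_t$ and $\delta_t$ in Corollary~\ref{cor:hybrid} belong to that algorithm's own run. Edges measured during a \fairproj{} run do not predict them. The worst-case comparisons use the same assumption for all algorithms, namely edge $\gamma$ on $\cC$.

\paragraph{Scope of the optimal rates.}
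For $k=0$, Theorem~\ref{thm:lower} settles the exponents of the two quantities bounded by \citet{aa26}. For $k\ge1$, it concerns performance outside $k$ excused blocks. We do not claim that $E_{k^\star}$ is the exact exponent of the total error minus its floor. The lower bounds also allow the replica to grow exponentially with $T$.

\paragraph{Knowledge of the edge.}
\faircast{} takes $\gamma$ and $T$ as inputs. \coreproj{} needs neither, but our bound for it does not have the optimal exponent for every $\cC$.

\section{Conclusion}

The cost of fair training distributions is governed by the weight they can place on matched positive--negative pairs. The resulting numbers $\kappa_k$ give the exact edge threshold and the exact error floor. The best convergence rate is set by the hardest independent label noise that the constraints admit, and an equally weighted vote with an offset attains it.

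\section*{Broader Impact}

In the worst cases behind Table~\ref{tab:costs}, the unavoidable errors can all fall on one group, even though every training distribution is balanced. The error rates of a deployed classifier should therefore be checked group by group.

\appendix
\section{Proof Details}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:surrogates}: Costs}

We compute $\omega(M)$ for every nonempty matching. For a feasible $w$, write $o=\sum_{(i,j)\in M}\min\{w_i,w_j\}\le\frac12$.

\paragraph{Demographic parity.}
If $M$ lies within one group, then $2o\le(1+\epsilon)/2$. Equality holds on giving mass $(1+\epsilon)/4$ to each member of one pair and the rest to the other group. Otherwise, $M$ contains either a pair that spans the two groups, or one pair within each group. The uniform distribution on those two or four points is feasible and has $o=\frac12$.

\paragraph{Equal opportunity.}
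Suppose all positives of $M$ lie in group $a$. Then $w_a^+\ge o$, $w_{1-a}^+\ge o-\epsilon$ and $w(N)\ge o$, so $o\le(1+\epsilon)/3$. To attain this value, give mass $o$ to each member of one pair and $o-\epsilon$ to a positive of the other group. If $M$ has positives from both groups, the uniform distribution on two pairs with different positive groups has $o=\frac12$.

\paragraph{Equalized odds.}
Call the positive or the negative side of $M$ \emph{pure} if it lies within one group.

If both sides are pure, the four cell masses are at least $o,o,o-\epsilon,o-\epsilon$. So $o\le(1+2\epsilon)/4$. This is attained by giving mass $o$ to each member of one pair and $o-\epsilon$ to each remaining cell.

Suppose exactly one side is pure, say the positive side. As for EOpp, $o\le(1+\epsilon)/3$. To attain this value, take two pairs with negatives in different groups, give each of their members mass $o/2$, and give $o-\epsilon$ to the other positive cell.

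Suppose neither side is pure, and take two pairs with different positive groups. If their negatives share a group, a third pair has its negative in the other group, and it differs from one of the first two on both sides. So there are always two pairs that meet all four cells. The uniform distribution on them has $o=\frac12$.

\medskip
The ranges in Table~\ref{tab:costs} are exactly those in which each kind of matching is the one of smallest overlap available with $k+1$ pairs.

\subsection{Proof of Proposition~\ref{prop:surrogates}: Exponents}

\paragraph{Demographic parity and equalized odds.}
Take a pair $(i,j)$ within one group. Under DP, $w_i+w_j\le(1+\epsilon)/2=1-2\kappa_0$. Under EOdds,
\[
w_i+w_j\le\frac{w(P)+\epsilon}2+\frac{w(N)+\epsilon}2=1-2\kappa_0.
\]
In both cases the vector with $r_i=r_j=\eta/(1-2\kappa_0)=\frac12-\tilde\gamma$ and zeros elsewhere lies in $\cR$. The equality case of \eqref{eq:chain} gives $E_0\le\psi(\tilde\gamma)$, and Proposition~\ref{prop:positive} gives $E_0\ge B_0\ge\psi(\tilde\gamma)$.

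\paragraph{Equal opportunity.}
Fix any pair $(i,j)$. The attainable values of $(w_i,w_j)$ are the nonnegative solutions of $w_i+w_j\le1$ and $2w_i+w_j\le1+\epsilon$. Indeed, the other positive cell needs mass at least $(w_i-\epsilon)_+$, and any remainder can go to another negative point. The nonzero vertices of this polygon are $(0,1)$, $(\epsilon,1-\epsilon)$ and $(\frac{1+\epsilon}2,0)$. Since $\cR$ is closed under lowering coordinates, the attainable values of $(r_i,r_j)$ are the nonnegative solutions $(p,p')$ of
\[
p'\le\eta,\qquad \epsilon p+(1-\epsilon)p'\le\eta,\qquad (1+\epsilon)p\le2\eta.
\]
The stated segment lies in this region, and every point of the region is dominated by a point of the segment. Monotonicity of $\Bh$ and $\Ch$ gives the two formulas.

Along the segment, $(p+p')/2$ increases strictly from $\eta$ to $\frac{3\eta}{2(1+\epsilon)}=\frac12-\tilde\gamma$. By \eqref{eq:chain}, $\Bh>\psi(\tilde\gamma)$ before the final endpoint. At that endpoint $p\ne p'$ and $p+p'<1$, so the strict case of \eqref{eq:chain} gives the same conclusion. The minimum is attained, and therefore $E_0\ge B_0>\psi(\tilde\gamma)$. \qed

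\end{document}
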